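\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fz}{f_{\mathbf{z},\sigma}}
\newcommand{\one}{\mathbf{1}}

\title{The Exact Saturation Level of Correntropy Based Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent With a diverging scale parameter, correntropy based regression learns the conditional mean under heavy-tailed noise. Under a conditional $(1+\epsilon)$-moment assumption and a covering number condition with exponent $q$, Feng established exponential-type convergence rates that saturate at $n^{-2/3}$. We determine the worst-case error of the same estimator, up to logarithmic factors, for every $\epsilon>0$, every $q>0$ and every scale $\sigma\ge1$. The resulting rate exponent is strictly larger than the earlier one for all $\epsilon$ and $q$, and it cannot be improved. Saturation does occur, but its true level is $n^{-4/5}$. This level persists under moment assumptions of any finite order, for data-driven scales, and for all mixtures of Gaussian kernels. Our upper bound also holds for the penalized scheme over an unbounded hypothesis space, which answers a question of Feng. Finally, a correntropy estimator with input-dependent scales is shown to be free of saturation and to attain the minimax rate without knowledge of the noise.
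\end{abstract}

\section{Introduction and Preliminaries}

We study the estimation of a conditional mean when the noise may be skewed, may depend on the input, and may have infinite variance. Let $X$ take values in a compact set $\cX\subset\mathbb{R}^d$ and let
\begin{align*}
Y=f^\star(X)+\varepsilon,\qquad \E(\varepsilon|X)=0.
\end{align*}
The sample $\mathbf{z}=\{(x_i,y_i)\}_{i=1}^n$ consists of independent draws from the law $\rho$ of $(X,Y)$. Errors are measured in the norm $\|\cdot\|_\rho$ of $L^2(\rho_X)$. A rate $R_n$ is of \emph{exponential type} if, for every $0<\delta<1$, the squared error is at most a constant times $R_n\log(2/\delta)$ with probability at least $1-\delta$.

\subsection{MCCR: Earlier Results on Mean Regression}

Maximum correntropy criterion based regression (MCCR) \cite{liu,feng15} over a hypothesis space $\cH\subset C(\cX)$ is the scheme
\begin{align}\label{MCCR}
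\fz\in\arg\min_{f\in\cH}\frac1n\sum_{i=1}^n\ell_\sigma(y_i-f(x_i)),\qquad \ell_\sigma(t)=\sigma^2\big(1-e^{-t^2/\sigma^2}\big).
\end{align}
Its penalized version over a normed space $\cB\subset C(\cX)$, such as a reproducing kernel Hilbert space, is
\begin{align}\label{penalized}
f_{\mathbf{z},\sigma,\lambda}\in\arg\min_{f\in\cB}\frac1n\sum_{i=1}^n\ell_\sigma(y_i-f(x_i))+\lambda\|f\|_{\cB}^2.
\end{align}
Minimizers are assumed to exist, and ties are broken by an arbitrary measurable rule.

Rates for \eqref{MCCR} were obtained under a fourth moment in \cite{feng15} and under a $(1+\epsilon)$-th moment in \cite{fengwu}. Our starting point is the error bound of Feng \cite[Section 3.1]{feng21}. Put $\theta=\min\{\epsilon,2\}$. If the conditional $(1+\epsilon)$-th moment of $Y$ is bounded, $\cH$ has covering exponent $q$, $f^\star\in\cH$ and $\sigma>1$, then with probability at least $1-\delta$,
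\begin{align}\label{old}
\|\fz-f^\star\|_\rho^2\lesssim\log(2/\delta)\big(\sigma^{-\theta}+\sigma n^{-1/(q+1)}\big).
\end{align}
The best scale gives the rate exponent $\alpha_0=\theta/((\theta+1)(q+1))$, which is below $2/3$ and stops growing at $\epsilon=2$. This is called the saturation effect. Since \eqref{old} is only an upper bound, it does not tell whether the estimator itself saturates. Two of the problems posed in \cite{feng21} are to overcome the saturation, and to obtain exponential-type rates for \eqref{penalized} without light tails.

Sharper results are known for other losses. Least squares under heavy tails is analyzed in \cite{hw,kp,dlx}. Without further structure on $\cH$, the bound of Ding, Li and Xue \cite{dlx} has exponent $\min\{2/(q+2),1/q,\epsilon/(1+\epsilon)\}$ and is not of exponential type. The work closest to ours is that of Fan, Gu and Zhou \cite{fgz}. They prove matching upper and lower bounds for Huber regression over bounded ReLU networks when $\epsilon\ge1$, and \cite{dlx} extends the upper bound to infinite variance. The indices $2\epsilon/(2\epsilon+1)$ and $\epsilon/(1+\epsilon)$ that appear below are already present in \cite{fgz}. The Huber bias, however, keeps decreasing as $\epsilon$ grows, so no saturation arises there. Outside empirical risk minimization, pairwise comparisons give optimal procedures under finite variance \cite{lm,ln}, and \cite{bm} treats infinite variance for fixed designs and the absolute loss.

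\subsection{Contributions of This Study}

First, we replace \eqref{old} by a bound that is sharp up to logarithms at every scale, and extend it to \eqref{penalized}. Second, we show that the best exponential-type exponent of MCCR is exactly
\begin{align}\label{alpha}
\alpha=\min\Big\{\frac{2}{q+\gamma},\ \frac1q,\ \frac{2\theta}{2\theta+1}\Big\},\qquad\text{where }\gamma=\max\Big\{2,\,1+\frac1\epsilon\Big\}.
\end{align}
One always has $\alpha_0<\alpha\le4/5$. The ceiling $4/5$ is shared by a large family of robust losses, even on a two-dimensional convex hypothesis space and even when the loss is selected from the data. Third, we show that input-dependent scales remove the last two entries of \eqref{alpha}, leaving the minimax exponent $2/(q+\gamma)$.

Sections \ref{sec:bounds}, \ref{sec:saturation} and \ref{sec:removal} treat these three points in turn, and Section \ref{sec:conclusion} concludes. The proofs for Section \ref{sec:bounds} are in the appendix.

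\section{MCCR: Matching Error Bounds at Every Scale}\label{sec:bounds}

We work under the conditions of \cite{feng21}.

\begin{assumption}\label{moment}
For some $\epsilon>0$ and $M\ge1$, $\E(|Y|^{1+\epsilon}|X=x)\le M$ for all $x\in\cX$.
\end{assumption}

\begin{assumption}\label{capacity}
The functions in $\cH$ are bounded by $M$, and for some $q,c>0$ one has $\log\mathcal{N}(\cH,\eta)\le c\eta^{-q}$ for all $\eta>0$. Here $\mathcal{N}(\cH,\eta)$ is the least number of closed sup-norm balls of radius $\eta$, centered in $\cH$, that cover $\cH$.
\end{assumption}

Assumption \ref{moment} implies $\|f^\star\|_\infty\le M$. Unless stated otherwise, constants, including those hidden in $\lesssim$, depend only on $(\epsilon,q,M,c)$. We write $[u]_b=\max\{-b,\min\{u,b\}\}$ and
\begin{align*}
p=1+\epsilon,\qquad \bar\sigma=\min\{\sigma,n^{1/p}\},\qquad \psi_\sigma(t)=\tfrac12\ell_\sigma'(t)=te^{-t^2/\sigma^2}.
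\end{align*}
The function $\psi_\sigma$ satisfies
\begin{align}\label{psi}
|\psi_\sigma(t)|\le\min\{|t|,\sigma\},\qquad |\psi_\sigma'(t)|\le1,\qquad |t-\psi_\sigma(t)|\le|t|\min\{1,t^2/\sigma^2\}.
\end{align}
Let $L_n=\log(en)$ if $q\in\{1,\gamma\}$ and $L_n=1$ otherwise, and define
\begin{align*}
G_n(\sigma)&=\bar\sigma^{-\epsilon}\Big(\frac{\bar\sigma^{p}}{n}\Big)^{1/\max\{q,1\}}+n^{-1/q}+n^{-2/(q+\gamma)},\\
\Delta&=\sigma^{-2\theta}+L_nG_n(\sigma)+\min\big\{\sigma,(n/\delta)^{1/p}\big\}\frac{\log(2/\delta)}{n}.
\end{align*}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{moment} and \ref{capacity} hold, and let $\sigma\ge1$ and $0<\delta<1$.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$,
\begin{align*}
\|\fz-f^\star\|_\rho^2\lesssim\inf_{f\in\cH}\|f-f^\star\|_\rho^2+\Delta.
\end{align*}
\item[(ii)] Suppose that $\cH$ is the unit ball of $\cB$. There is a constant $C_0$ such that, with probability at least $1-\delta$, for all $\lambda\ge C_0\Delta$,
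\begin{align*}
\big\|[f_{\mathbf{z},\sigma,\lambda}]_M-f^\star\big\|_\rho^2\lesssim\inf_{f\in\cB}\big\{\|f-f^\star\|_\rho^2+\lambda\|f\|_{\cB}^2\big\}+\Delta.
\end{align*}
\end{enumerate}
\end{theorem}

Part (i) implies \eqref{old} at every scale. Indeed, the bias term is the square of the one in \eqref{old}. The first two terms of $G_n$ are at most $\sigma n^{-1/\max\{q,1\}}$, and the third is polynomially smaller than $n^{-\alpha_0}$. In part (ii) the minimization runs over all of $\cB$, and only the output is clipped. When $f^\star\in\cB$, the choice $\lambda=C_0\Delta$ gives a bound of order $(1+\|f^\star\|_\cB^2)\Delta$.

The next theorem shows that the bias term and all three terms of $G_n$ are necessary. Call $(\cH,\rho)$ \emph{admissible} if $\cX=[0,1]$, $\cH$ is compact, $f^\star\in\cH$, and Assumptions \ref{moment} and \ref{capacity} hold.

\begin{theorem}\label{thm:lower}
For any $(\epsilon,q,M,c)$ there are $c_0>0$ and $n_0$ such that the following hold for $n\ge n_0$.
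\begin{enumerate}
\item[(i)] For every $\sigma\ge1$ there is an admissible pair for which, with probability at least $c_0$,
\begin{align*}
\|\fz-f^\star\|_\rho^2\ge c_0\big(\sigma^{-2\theta}+(\log n)^{-1/q}G_n(\sigma)\big).
\end{align*}
\item[(ii)] There is a class $\cH$ such that every estimator has squared error at least $c_0n^{-2/(q+\gamma)}$ with probability at least $c_0$, for some $\rho$ with $(\cH,\rho)$ admissible.
\end{enumerate}
\end{theorem}

All our lower bounds use the following \emph{rescaling}. Suppose that a construction satisfies the assumptions with some constants depending only on $(\epsilon,q)$. Multiplying $Y$ and $\cH$ by a small constant $a$ makes it satisfy them with the prescribed $(M,c)$. Squared errors are multiplied by $a^2$, and the scale $\sigma$ in the new problem corresponds to $\sigma/a$ in the old one. We may therefore ignore the values of $M$ and $c$.

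\section{MCCR: The Exact Level of Saturation}\label{sec:saturation}

Theorem \ref{thm:lower} concerns a scale fixed in advance. One might hope to do better by cross-validating $\sigma$, by mixing several kernels, or by using a convex hypothesis space. None of these yields an exponential-type rate faster than $n^{-4/5}$ in general.

Let $\mathcal{L}$ be the family of losses $\phi(t)=\int_0^{t^2}w(v)\,\mathrm{d}v$ whose weight $w:(0,\infty)\to(0,\infty)$ is nonincreasing, convex, and integrable near $0$. The weight $w(v)=e^{-v/\sigma^2}$ gives $\ell_\sigma$. The family is closed under rescaling and positive mixtures. It also contains the Cauchy, Geman--McClure, pseudo-Huber, absolute and squared losses. It does not contain the Huber loss, whose weight is not convex.

\begin{theorem}\label{thm:ceiling}
For any $(\epsilon,q,M,c)$ there are $c_0>0$, $n_0$ and a convex set $\cH$ of affine functions with the following property. For each $n\ge n_0$ there is a distribution $\rho$, with $(\cH,\rho)$ admissible, such that with probability at least $c_0n^{-p/5}$, simultaneously for all $\phi\in\mathcal{L}$, every minimizer $\hat f$ of $\sum_i\phi(y_i-f(x_i))$ over $\cH$ satisfies
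\begin{align*}
\|\hat f-f^\star\|_\rho^2\ge c_0n^{-4/5}.
\end{align*}
\end{theorem}

\begin{proof}
We place skewed noise at one input and a rare outlier at another. A weight that decreases quickly is biased at the first input. A convex weight that decreases slowly cannot reject the outlier at the second.

Let $\cH=\{x\mapsto u_0(1-x)+u_1x:|u_0|,|u_1|\le1\}$, whose covering numbers are polynomial in $1/\eta$. Put $m=\lceil n^{1/5}\rceil$ and $s=50m$. Let $X=1$ with probability $m/n$ and $X=0$ otherwise. Given $X=0$, let $Y=-4$ with probability $2/3$ and $Y=8$ otherwise. Given $X=1$, let $Y$ be symmetric, with $|Y|=s$ with probability $s^{-p}$ and $|Y|=8$ otherwise. Then $f^\star=0$ and $\E(|Y|^p|X)\le8^p+1$.

Let $N_-$ and $N_+$ count the observations $(0,-4)$ and $(0,8)$, and let $N_1$ count those with $x_i=1$. Consider the event that $1\le N_1\le4m$, that $N_-\ge2N_+$, and that the first response at $x=1$ equals $s$ while the others there equal $\pm8$. The first requirement has probability at least $1-e^{-1}-1/4$. Given such inputs, the other two are independent. The second has probability at least $1/3$ for large $n$ by the central limit theorem, and the third at least $\frac12s^{-p}(1-4ms^{-p})\ge s^{-p}/4$. So the event has probability $\gtrsim n^{-p/5}$.

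On this event take any $\phi\in\mathcal{L}$ and put $\beta=1-w(49)/w(25)\in[0,1)$. The empirical risk separates in $u_0$ and $u_1$. If a minimizer has $|u_0|<1$, then
\begin{align*}
N_-(4+u_0)\,w\big((4+u_0)^2\big)=N_+(8-u_0)\,w\big((8-u_0)^2\big).
\end{align*}
Since $w$ is nonincreasing and $N_-\ge2N_+$, this gives $2(4+u_0)\le(8-u_0)(1-\beta)$, and hence $3u_0\le-7\beta$. Including the case $|u_0|=1$, we always have
\begin{align}\label{skew}
|u_0|\ge\beta.
\end{align}
If $\beta>s^{-2}$, the squared error is therefore at least $(1-m/n)s^{-4}\gtrsim n^{-4/5}$.

If $\beta\le s^{-2}$, convexity gives $w(4s^2)\ge w(25)\big(1-\beta(4s^2-25)/24\big)\ge\frac56w(25)$. Thus, for every $|u|<1$,
\begin{align*}
\sum_{i:\,x_i=1}(y_i-u)\,w\big((y_i-u)^2\big)\ge w(25)\Big(\frac56(s-1)-9\cdot4m\Big)>0.
\end{align*}
There is no interior stationary point, so $|u_1|=1$ and the squared error is at least $m/n\ge n^{-4/5}$. Rescaling finishes the proof.
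\end{proof}

The three theorems determine the best rates that MCCR can guarantee.

\begin{corollary}\label{cor}
Let Assumptions \ref{moment} and \ref{capacity} hold, let $f^\star\in\cH$, and take $\sigma=n^{\alpha/(2\theta)}$ with $\alpha$ as in \eqref{alpha}. For every $0<\delta<1$, with probability at least $1-\delta$,
\begin{align*}
\|\fz-f^\star\|_\rho^2\lesssim L_n\,n^{-\alpha}\log(2/\delta).
\end{align*}
No sequence of scales $\sigma_n\ge1$ gives such a bound with a larger exponent for all admissible pairs. If the bound may depend on $\delta$ in an arbitrary way, the best exponent is
\begin{align*}
\alpha'=\min\Big\{\frac2{q+\gamma},\ \frac1q,\ \max\Big\{\frac{2\theta}{2\theta+1},\frac{\epsilon}{1+\epsilon}\Big\}\Big\}.
\end{align*}
\end{corollary}

\begin{proof}
We have $\sigma^{-2\theta}=n^{-\alpha}$ and $\sigma/n\le n^{-\alpha}$. It remains to bound the first term of $G_n$ when $q>1$. That term is $\bar\sigma^{\nu}n^{-1/q}$ with $\nu=(1-\epsilon(q-1))/q$, and it is at most $n^{-1/q}$ if $\nu\le0$. Otherwise put $\epsilon_0=\min\{\epsilon,1\}=1/(\gamma-1)$. Then $0<\nu\le\epsilon_0(\gamma-q)/q$ and $\bar\sigma^{\epsilon_0}\le n^{1/(q+\gamma)}$, so the term is at most $n^{-2/(q+\gamma)}$. Theorem \ref{thm:upper} gives the first claim.

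If $\alpha'>\alpha$, then $\epsilon>4$ and $q<1/2$. In that case $\sigma=n$ gives $\Delta=O(n^{-\alpha'})$ for each fixed $\delta$.

Conversely, the first term of $G_n$ is at least $\bar\sigma/n$, and
\begin{align*}
\sigma^{-2\theta}+\bar\sigma/n\ge\min\{n^{-2\theta/(2\theta+1)},\,n^{-\epsilon/p}\}.
\end{align*}
By Theorem \ref{thm:lower}, no exponent exceeds $\alpha'$. By Theorem \ref{thm:ceiling} with $\delta=\frac12c_0n^{-p/5}$, no exponential-type exponent exceeds $4/5$. Finally, $\min\{\alpha',4/5\}=\alpha$.
\end{proof}

Thus $\alpha$ equals the exponent $2/(q+\gamma)$ of Theorem \ref{thm:lower}(ii) exactly when $\min\{1,1/\theta\}\le q\le\gamma$. For $q<1/2$, it stays at $4/5$ for all $\epsilon\ge2$. The exponent $\alpha'$ is then also $4/5$ for $2\le\epsilon\le4$, but it rises again beyond the fifth moment. The table compares the exponents in four cases.

\begin{center}
\begin{tabular}{c|cccc}
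$(\epsilon,q)$ & MCCR \cite{feng21} & least squares \cite{dlx} & MCCR, exact & minimax\\ \hline
$(1/2,\,1)$ & $1/6$ & $1/3$ & $1/2$ & $1/2$\\
$(1,\,1)$ & $1/4$ & $1/2$ & $2/3$ & $2/3$\\
$(2,\,1/4)$ & $8/15$ & $2/3$ & $4/5$ & $8/9$\\
$(1,\,4)$ & $1/10$ & $1/4$ & $1/4$ & $1/3$
\end{tabular}
\end{center}

\section{MCCR: Removing the Saturation with Input-Dependent Scales}\label{sec:removal}

We now show that the last column of the table can be reached with correntropy. The construction combines three known ideas: pairwise tests on a net \cite{birge,lm}, soft truncation of a mean \cite{catoni}, and Lepski's selection rule \cite{lepski}.

Let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ be the empirical $L^2$ norm and inner product. For $j=1,\dots,n$, put $r_j=M2^{-j}$, let $F_j\subset\cH$ be a sup-norm $r_j$-net of minimal size, and fix a deterministic $\sigma_j>0$. For $f,g\in F_j$, let $u=(g-f)/\|g-f\|_n$, with $u=0$ if the denominator vanishes, and define
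\begin{align*}
T_j(f,g)=\frac1n\sum_{i=1}^n\psi_{\sigma_j}\big(u(x_i)(y_i-f(x_i))\big).
\end{align*}
Up to a factor $2$, this is the rate at which the correntropy risk decreases when $f$ moves in the direction $u$, if the scale at $x_i$ is $\sigma_j/|u(x_i)|$. The estimator is $\hat f=\hat f_{\hat\jmath}$, where
\begin{align*}
\hat f_j\in\arg\min_{f\in F_j}\max_{g\in F_j}T_j(f,g),\qquad
\hat\jmath=\max\big\{j:\|\hat f_j-\hat f_k\|_n\le26r_k\text{ for all }k\le j\big\}.
\end{align*}
With $Z=|Y|+M$, set
\begin{align*}
\Gamma(\sigma)=\sup_{x}\E\big(\min\{Z,Z^2/\sigma\}\,\big|\,X=x\big),\qquad t_j=2\log|F_j|+j+\log(2/\delta).
\end{align*}

\begin{theorem}\label{thm:adaptive}
Let $\cH$ be compact and bounded by $M$, let $f^\star\in\cH$, and let $0<\delta<1$.
\begin{enumerate}
\item[(i)] Suppose that $1\le m\le n$ and that $\Gamma(\sigma_j)\le r_j$ and $\sigma_jt_j\le nr_j$ for all $j\le m$. Then $\|\hat f-f^\star\|_\rho\le58r_m$ with probability at least $1-\delta$.
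\item[(ii)] Let Assumptions \ref{moment} and \ref{capacity} hold. Take either $\sigma_j=nr_j/t_j$ or $\sigma_j=(4M^2/r_j)^{\gamma-1}$. Then with probability at least $1-\delta$,
\begin{align*}
\|\hat f-f^\star\|_\rho^2\lesssim n^{-2/(q+\gamma)}+\Big(\frac{\log(2/\delta)}{n}\Big)^{2/\gamma}.
\end{align*}
\end{enumerate}
\end{theorem}

Here and in the appendix we use Bernstein's inequality \cite[Section 2.8]{blm}. Let $U_1,\dots,U_n$ be independent, with $|U_i-\E U_i|\le b$ and average variance at most $V$. Then each one-sided deviation of their average from its mean exceeds $\sqrt{2Vt/n}+bt/(3n)$ with probability at most $e^{-t}$.

\begin{proof}
(i) Condition on the inputs. Fix $j\le m$ and $f,g\in F_j$, and let $U_i=u(x_i)(y_i-f(x_i))$. The average of $\max\{|u(x_i)|,u(x_i)^2\}$ is at most $2$, so
\begin{align*}
\frac1n\sum_{i=1}^n\E\min\{|U_i|,U_i^2/\sigma_j\}\le2\Gamma(\sigma_j)\le2r_j.
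\end{align*}
By \eqref{psi}, the mean of $T_j(f,g)$ is within $2r_j$ of $\langle u,f^\star-f\rangle_n$, and its summands have average variance at most $2\sigma_jr_j$. Bernstein's inequality gives
\begin{align*}
|T_j(f,g)-\langle u,f^\star-f\rangle_n|\le5r_j\qquad\text{for all }j\le m\text{ and }f,g\in F_j,
\end{align*}
except with probability $\sum_j2|F_j|^2e^{-t_j}\le0.6\,\delta$.

Choose $f^\circ\in F_j$ with $\|f^\circ-f^\star\|_\infty\le r_j$. Then $\max_gT_j(f^\circ,g)\le6r_j$, and hence
\begin{align*}
\|f^\circ-\hat f_j\|_n-6r_j\le T_j(\hat f_j,f^\circ)\le6r_j.
\end{align*}
So $\|\hat f_j-f^\star\|_n\le13r_j$ for all $j\le m$. It follows that $\hat\jmath\ge m$ and $\|\hat f-f^\star\|_n\le39r_m$.

We now pass to $\|\cdot\|_\rho$. From $M>r_m\ge\Gamma(\sigma_m)\ge\min\{M,M^2/\sigma_m\}$ we get $M^2\le\sigma_mr_m$, and so $M^2t_m/n\le r_m^2$. Bernstein's inequality for $(g-f^\star)^2\in[0,4M^2]$ then gives
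\begin{align*}
\|g-f^\star\|_\rho^2\le2\|g-f^\star\|_n^2+11r_m^2\qquad\text{for all }g\in F_m,
\end{align*}
except with probability $|F_m|e^{-t_m}\le0.2\,\delta$. Take $g$ with $\|g-\hat f\|_\infty\le r_m$. Then $\|g-f^\star\|_n\le40r_m$, so $\|g-f^\star\|_\rho\le57r_m$, which proves (i).

(ii) With $\epsilon_0=\min\{\epsilon,1\}=1/(\gamma-1)$ we have $\min\{Z,Z^2/\sigma\}\le Z^{1+\epsilon_0}\sigma^{-\epsilon_0}$, so $\Gamma(\sigma)\le4M^2\sigma^{-\epsilon_0}$. For either choice of scales, both conditions in (i) hold at level $j$ once $(4M^2)^{\gamma-1}t_j\le nr_j^\gamma$. Since $t_j\lesssim r_j^{-q}+\log(2/\delta)$, this is the case whenever
\begin{align*}
r_j\ge r_*:=C\big(n^{-1/(q+\gamma)}+(\log(2/\delta)/n)^{1/\gamma}\big)
\end{align*}
with a large constant $C$. If $r_1<r_*$, the claim follows from $\|\hat f-f^\star\|_\rho\le2M$. Otherwise apply (i) to the largest $m\le n$ with $r_m\ge r_*$, and note that $r_m\le\max\{2r_*,M2^{-n}\}\lesssim r_*$.
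\end{proof}

By Theorem \ref{thm:lower}(ii), this rate is minimax optimal for all $\epsilon$ and $q$. The second choice of scales does not involve $\delta$, and it gives the exponential-type rate $n^{-2/(q+\gamma)}$ because $\gamma\ge2$. The first choice uses no information about the noise.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have determined the worst-case error of MCCR at every scale under conditional moment assumptions. Its exponential-type rates saturate at $n^{-4/5}$. The cause is the convexity of the Gaussian weight, which ties a small bias under skewed noise to a weak rejection of outliers. The upper bound extends to the penalized scheme, and input-dependent scales restore the minimax rate.

Some questions remain. Our upper and lower bounds differ by logarithmic factors. The lower bounds are worst-case statements, with distributions that depend on $n$, and a particular hypothesis space may allow faster rates. We have not shown that the bound for the penalized scheme is sharp. Finally, the estimator of Section \ref{sec:removal} searches over nets, and an efficient implementation would be of interest.

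\section*{Appendix}

We write $P$ and $P_n$ for the expectation and the sample average, and put $\psi=\psi_\sigma$ and $\ell=\ell_\sigma/2$, so that $\ell'=\psi$.

\subsection*{A multiplier inequality}

The next lemma uses chaining with a different truncation at each level, a technique that goes back to the bracketing literature \cite{ossiander}. Related inequalities for heavy tails appear in \cite{kp,dlx}.

\begin{lemma}\label{chaining}
Let $\cV\ni0$ be a set of measurable functions on $\cX$, bounded by $B$, with $\log\mathcal{N}(\cV,\eta)\le B\eta^{-q}$ for $0<\eta\le1$. Let $\sigma\ge1$ and let $\xi=\xi(X,Y)$ satisfy $|\xi|\le B\sigma$ and $\E(|\xi|^p|X)\le B$. With probability at least $1-\delta$,
\begin{align*}
|(P_n-P)\xi v|\lesssim\|v\|_\rho\sqrt\Delta+\Delta\qquad\text{for all }v\in\cV,
\end{align*}
where the constant depends only on $(B,\epsilon,q)$.
\end{lemma}

\begin{proof}
After dividing by constants, we may assume $\|v\|_\infty\le1$, $|\xi|\le\sigma$ and $\E(|\xi|^p|X)\le1/2$. After taking the uniform closure, we may assume that $\cV$ is compact. Put $J=\lfloor q^{-1}\log_2n\rfloor$, $t=\log(8/\delta)$ and $S=\min\{\sigma,(n/\delta)^{1/p}\}$. For $1\le j\le J$ let
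\begin{align*}
\kappa_j=2^{jq}/n\le1,\qquad \tau_j=\min\{\sigma,\kappa_j^{-1/p}\}\in[1,\bar\sigma],\qquad V_j=\tau_j^{\max\{1-\epsilon,0\}}.
\end{align*}
These definitions and the moment bound give
\begin{align*}
P|\xi|\one_{\{|\xi|>\tau_j\}}\le\tau_j\kappa_j,\qquad \E\big(\xi^2\one_{\{|\xi|\le\tau_j\}}\big|X\big)\le V_j,\qquad V_j\kappa_j\le\kappa_j^{2/\gamma}.
\end{align*}
In the first inequality, the left side vanishes if $\tau_j=\sigma$, and otherwise it is at most $\tau_j^{1-p}=\tau_j\kappa_j$.

For each $j$, cover $\cV$ by at most $\exp(C2^{jq})$ closed sup-norm balls of radius $2^{-j-1}$. In each ball select an element of $\cV$ with the \emph{smallest $L^2$ norm}. Given $v\in\cV$ with $r=\|v\|_\rho$, let $v_j$ be the element selected from a ball containing $v$, and let $v_0=0$. Then $\|v-v_j\|_\infty\le2^{-j}$ and $\|v_j\|_\rho\le r$. The increment $d_j=v_j-v_{j-1}$ takes at most $\exp(2C2^{jq})$ values and satisfies
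\begin{align*}
\|d_j\|_\infty\le3\cdot2^{-j},\qquad \|d_j\|_\rho\le3m_j,\qquad\text{where }m_j=\min\{r,2^{-j}\}.
\end{align*}

By Markov's inequality, all sample values of $|\xi|$ are at most $S$, except with probability $\delta/2$. By Bernstein's inequality and a union bound, the following hold for all $j$ and all $d_j$, except with probability $4e^{-t}=\delta/2$:
\begin{align*}
\big|(P_n-P)\xi\one_{\{|\xi|\le\tau_j\}}d_j\big|&\lesssim\|d_j\|_\rho\sqrt{V_j(\kappa_j+t/n)}+2^{-j}\tau_j(\kappa_j+t/n),\\
P_n|\xi|\one_{\{\tau_j<|\xi|\le S\}}&\le2\tau_j\kappa_j+S(t+j)/n,\\
P_n|\xi|\one_{\{|\xi|\le S\}}&\le2+St/n.
\end{align*}
Write $v=\sum_jd_j+(v-v_J)$, and split $\xi$ at $\tau_j$ in the $j$-th term. Since $2^{-J}\le2n^{-1/q}$ and $\tau_j\le S$,
\begin{align*}
|(P_n-P)\xi v|\lesssim\underbrace{\sum_jm_j\kappa_j^{1/\gamma}}_{\Sigma_1}+\underbrace{\sum_j2^{-j}\tau_j\kappa_j}_{\Sigma_2}+\underbrace{\sum_jm_j\sqrt{V_jt/n}}_{\Sigma_3}+n^{-1/q}+\frac{St}{n}.
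\end{align*}
The last two terms are $\lesssim\Delta$.

\emph{The sum $\Sigma_1$.} If $q<\gamma$, split the sum at $2^{-j}=r$. With $\zeta=n^{-1/(q+\gamma)}\le\sqrt\Delta$ this gives
\begin{align*}
\Sigma_1\lesssim n^{-1/\gamma}r^{1-q/\gamma}=\zeta^{1+q/\gamma}r^{1-q/\gamma}\le r\zeta+\zeta^2.
\end{align*}
If $q\ge\gamma$, then $\Sigma_1\le n^{-1/\gamma}\sum_j2^{j(q/\gamma-1)}\lesssim L_nn^{-1/q}$.

\emph{The sum $\Sigma_2$.} Since $2^{-j}=(n\kappa_j)^{-1/q}$,
\begin{align*}
\Sigma_2\le n^{-1/q}\sum_j\min\big\{\bar\sigma\kappa_j^{1-1/q},\ \kappa_j^{\epsilon/p-1/q}\big\}.
\end{align*}
If $q\le1$, the first entry gives $\Sigma_2\lesssim L_n\bar\sigma/n$. If $1<q<p/\epsilon$, the terms increase geometrically until $\kappa_j$ reaches $\bar\sigma^{-p}$ and decrease geometrically afterwards, so $\Sigma_2\lesssim\bar\sigma^{-\epsilon}(\bar\sigma^p/n)^{1/q}$. If $q>p/\epsilon$, the second entry gives $\Sigma_2\lesssim n^{-1/q}$. If $q=p/\epsilon$, it gives $\Sigma_2\lesssim n^{-1/q}\log(en)$. In this last case either $q=\gamma$, or $q<2=\gamma$ and the bound is $\lesssim n^{-2/(q+2)}$. In all cases $\Sigma_2\lesssim\Delta$.

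\emph{The sum $\Sigma_3$.} Splitting at $2^{-j}=\bar\sigma^{-p}$ gives $\sum_jm_j\lesssim r\log(e\bar\sigma)+\bar\sigma^{-p}$. Moreover $\bar\sigma^{-p}=\max\{\sigma^{-p},1/n\}\le\sqrt\Delta$, and $V_j\log^2(e\bar\sigma)\lesssim\bar\sigma\le S$ because $\epsilon>0$. Therefore $\Sigma_3\lesssim(r+\sqrt\Delta)\sqrt{St/n}\lesssim r\sqrt\Delta+\Delta$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:upper}}

Both squared errors are at most $4M^2$, and $\Delta\ge\sigma^{-2\theta}$. We may therefore assume that $\sigma$ exceeds a large constant, and in particular that $\sigma\ge8M$.

\emph{Step 1: a pointwise comparison.} Let $\omega(y)=1/8$ if $|y|\le\sigma/4$ and $\omega(y)=-12$ otherwise. We claim that for all $y,u\in\mathbb{R}$, with $\bar u=[u]_{\sigma/4}$,
\begin{align}\label{pointwise}
-\psi(y)\bar u+\omega(y)\bar u^2\le\ell(y-u)-\ell(y)\le-\psi(y)u+u^2/2.
\end{align}
The upper bound follows from $|\psi'|\le1$. For the lower bound, first let $|y|\le\sigma/4$. Then $|y-u|\ge|y-\bar u|$, so $\ell(y-u)\ge\ell(y-\bar u)$. On $[-\sigma/2,\sigma/2]$ we have $\psi'\ge\frac12e^{-1/4}\ge\frac14$, and Taylor's formula gives the claim. Next let $|y|>\sigma/4$. If $u=\bar u$, use $\psi'\ge-1$. Otherwise $|\bar u|=\sigma/4$, and
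\begin{align*}
\ell(y-u)-\ell(y)+\psi(y)\bar u\ge-\sigma^2/2-\sigma^2/4=-12\bar u^2.
\end{align*}

Assumption \ref{moment} gives $\E(|\varepsilon|^p|X)\le(2M)^p$. Using $\E(\varepsilon|X)=0$, \eqref{psi} and Markov's inequality, we obtain for large $\sigma$
\begin{align}\label{means}
|\E(\psi(\varepsilon)|X)|\le\sigma^{-\theta}\E(|\varepsilon|^{1+\theta}|X)\lesssim\sqrt\Delta,\qquad \E(\omega(\varepsilon)|X)\ge1/16.
\end{align}

\emph{Step 2: a comparison on all dilations of $\cH$.} Let
\begin{align*}
\cV=\big\{[f-af^\star]_b:\ f\in\cH,\ 0\le a\le1,\ 0\le b\le2M\big\}.
\end{align*}
The map $(f,a,b)\mapsto[f-af^\star]_b$ is Lipschitz in the sup norm. Hence $\cV$ and $\cV^2=\{v^2:v\in\cV\}$ satisfy the conditions of Lemma \ref{chaining}. Apply the lemma with $\delta/3$ to the pairs $(\psi(\varepsilon),\cV)$, $(\omega(\varepsilon),\cV^2)$ and $(1,\cV^2)$. This changes $\Delta$ by a constant factor only. We work on the intersection of the three events.

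Let $R\ge1$ and $f\in R\cH$, and put $g=f-f^\star$ and $\bar g=[g]_{\sigma/4}$. Both $g/R$ and $\bar g/R$ belong to $\cV$. Since $\|v^2\|_\rho\le2M\|v\|_\rho$ on $\cV$, the lemma and \eqref{means} show that for $h\in\{g,\bar g\}$,
\begin{align*}
|P_n\psi(\varepsilon)h|+|(P_n-P)\omega(\varepsilon)h^2|+|(P_n-P)h^2|\lesssim R\|h\|_\rho\sqrt\Delta+R^2\Delta.
\end{align*}
Let $D(f)=P_n[\ell(\varepsilon-g)-\ell(\varepsilon)]$. Combining the last display with \eqref{pointwise}, \eqref{means} and Young's inequality, we find a constant $C_1$ such that
\begin{align}\label{sandwich}
\tfrac1{32}\|\bar g\|_\rho^2-C_1R^2\Delta\le D(f)\le\|g\|_\rho^2+C_1R^2\Delta\qquad\text{for all }R\ge1,\ f\in R\cH.
\end{align}

\emph{Step 3: conclusion.} For (i), take $R=1$. Then $\bar g=g$, because $|g|\le2M\le\sigma/4$. As $D(\fz)\le D(f)$ for all $f\in\cH$, \eqref{sandwich} gives
\begin{align*}
\tfrac1{32}\|\fz-f^\star\|_\rho^2\le\|f-f^\star\|_\rho^2+2C_1\Delta.
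\end{align*}
For (ii), let $C_0=2C_1$. The function $\tilde f=f_{\mathbf{z},\sigma,\lambda}$ minimizes $D(f)+\frac\lambda2\|f\|_\cB^2$. Apply \eqref{sandwich} to $\tilde f$ with $R^2=1+\|\tilde f\|_\cB^2$, and to any $f\in\cB$ with $R^2=1+\|f\|_\cB^2$. Since $C_1\Delta\le\lambda/2$,
\begin{align*}
\tfrac1{32}\big\|[\tilde f-f^\star]_{\sigma/4}\big\|_\rho^2\le\|f-f^\star\|_\rho^2+\lambda\|f\|_\cB^2+2C_1\Delta.
\end{align*}
Finally, $|[\tilde f]_M-f^\star|\le\min\{|\tilde f-f^\star|,2M\}\le|[\tilde f-f^\star]_{\sigma/4}|$ pointwise. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

It suffices to give one construction for each of the four terms and to use the one belonging to the largest. Replacing $\sigma$ by $\sigma/a$ changes each term by at most a constant factor. By rescaling we may therefore assume $\sigma\ge100$. Functions specified on a finite grid are extended to $[0,1]$ by linear interpolation.

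\emph{The bias term.} Let $X\equiv0$ and let $\cH$ consist of the constants in $[-1,1]$. If $\epsilon\ge2$, let $Y=-4$ with probability $2/3$ and $Y=8$ otherwise. With probability at least $1/3$ we have $N_-\ge2N_+$, and then the argument for \eqref{skew} gives $|\fz|\ge1-e^{-24/\sigma^2}\ge\sigma^{-2}$.

If $\epsilon<2$, put $\pi=\sigma^{-p}\le0.01$. Let $Y=2\sigma$ with probability $\pi$ and $Y=-b$ otherwise, where $b=2\sigma\pi/(1-\pi)\in[2\sigma^{-\epsilon},3]$. Then $\E Y=0$ and $\E|Y|^p\le2^p+3^p$. With probability at least $1/2$, the fraction of responses equal to $2\sigma$ is at most $2\pi$. In that case
\begin{align*}
P_n\psi(Y)\le4\pi\sigma e^{-4}-(1-2\pi)\,b\,e^{-b^2/\sigma^2}\le-b/2.
\end{align*}
A minimizer is either $\pm1$ or a zero of the $1$-Lipschitz function $u\mapsto P_n\psi(Y-u)$. Hence $|\fz|\ge\min\{1,b/2\}\ge\sigma^{-\epsilon}$.

\emph{The first two terms of $G_n$.} We let $\cH$ fit outliers by spikes, at the price of an error elsewhere. This device is used for the Huber loss in \cite{fgz}. For least squares see \cite{hw}, and see \cite{birgemassart} for the term $n^{-1/q}$. Fix $1\le s\le\bar\sigma$ and an integer $1\le k\le k_s:=\lceil ns^{-p}/8\rceil$. Note that $k_s\le ns^{-p}$. Put
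\begin{align*}
h=\tfrac12(k\log n)^{-1/q}\le\tfrac12,\qquad b=\Big(\frac{hsk}{6n}\Big)^{1/2}\le1,\qquad N=n^3.
\end{align*}
With probability $1/2$ let $(X,Y)=(0,0)$. Otherwise let $X$ be uniform on $\{1/N,2/N,\dots,1\}$, and let $Y=\pm s$ with probability $s^{-p}/2$ each and $Y=0$ with the remaining probability. Then $f^\star=0$ and $\E(|Y|^p|X)\le1$.

For each set $A$ of $k$ nonzero grid points, let $f_A$ equal $b$ at $0$, $h$ on $A$, and $0$ at the other grid points. Let $\cH$ consist of $0$ and all the $f_A$. Its covering number is $1$ for $\eta\ge1$ and at most $2$ for $\eta\ge h$. For $\eta<h$ its logarithm is at most $\log(1+N^k)\le4k\log n\le4\eta^{-q}$.

The number $K$ of responses equal to $s$ is binomial with mean $\mu=ns^{-p}/4\ge1/4$. The Paley--Zygmund inequality gives $\mathbb{P}(K\ge\mu/2)\ge\mu/(4(1+\mu))\ge1/20$. Except with probability $1/n$, the nonzero inputs are distinct. On the intersection of these events $K\ge k$, so we can take for $A$ a set of $k$ inputs with response $s$. Since $\psi\ge s/(2e)$ on $[s-h,s]$,
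\begin{align*}
P_n\ell(Y-f_A(X))-P_n\ell(Y)\le\frac{b^2}{2}-\frac kn\cdot\frac{hs}{2e}<0.
\end{align*}
So $0$ is not a minimizer, and every other element of $\cH$ has squared error at least
\begin{align*}
b^2/2\gtrsim(\log n)^{-1/q}\,s\,k^{1-1/q}/n.
\end{align*}
The choice $(s,k)=(\bar\sigma,1)$ gives the first term of $G_n$ for $q\le1$, and $(\bar\sigma,k_{\bar\sigma})$ gives it for $q>1$. The choice $(1,k_1)$ gives $n^{-1/q}$.

\emph{The last term of $G_n$, and part (ii).} This is a standard hypercube argument. Let $h=(2n)^{-1/(q+\gamma)}$ and $k=\lceil h^{-q}\rceil$. Let $X$ be uniform on a grid of $k$ points, and let $\cH$ consist of the $2^k$ functions with grid values in $\{0,h\}$. One ball covers $\cH$ if $\eta\ge h$, and $k\log2\le2\eta^{-q}$ otherwise.

Given $X=x$, draw $Y$ from $Q_{f^\star(x)}$, defined as follows. If $\epsilon\le1$, $Q_0$ is the point mass at $0$, while $Q_h$ puts mass $h^\gamma$ at $h^{-1/\epsilon}$ and the rest at $0$. If $\epsilon>1$, $Q_0$ and $Q_h$ are the laws on $\{-1,1\}$ with means $0$ and $h$. In both cases the means are $0$ and $h$, the $p$-th absolute moments are at most $1$, and $\int(\sqrt{\mathrm{d}Q_0}-\sqrt{\mathrm{d}Q_h})^2\le2h^\gamma$.

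If two regression functions differ at one grid point, the squared Hellinger distance between the laws of the samples is at most $2nh^\gamma/k\le1$. Their total variation distance is then at most $\sqrt3/2$. By Assouad's lemma \cite[Theorem 2.12]{tsybakov}, any rule for guessing the $k$ values errs, for some $f^\star\in\cH$, on an expected fraction of at least $(1-\sqrt3/2)/2>1/15$ of them. It therefore errs on a fraction of at least $1/30$ with probability at least $1/30$. Apply this to the rule that rounds a given estimator to $\{0,h\}$. Each wrong value contributes at least $h^2/(4k)$ to the squared error, so that error is at least $h^2/120$ with probability at least $1/30$. \qed

\end{document}
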